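# Matching Bounds on the Cost of Safe Online Regulation to Solutions of Slowly Drifting Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an exponentially stable plant can be held to the optimum of a steady-state problem when an unmeasured additive disturbance drifts at a small known rate $\sigma$ and the constraints must hold at every instant. For convex problems with Slater points, the answer is expressed by a static quantity $\Gamma(\sigma)$: the least value of "error plus $\sigma$ times Lipschitz constant" among maps from disturbances to inputs. From a strictly feasible equilibrium, a controller that knows the plant only through its steady-state map and a lag bound satisfies the constraints at all times and, after a transient, has excess cost $O(\Gamma(\sigma)+\sigma)$. Conversely, if shifting the output raises the optimal cost to first order, there is a Lipschitz plant with the same steady-state map on which every safe input pays $\Omega(\Gamma(\sigma))$ on average for some periodic disturbance, even with the model and the future known. The worst orders are $\sigma^{1/2}$ for convex costs and $\sigma^{2/3}$ for strongly convex costs, and both occur with linear plants. A controller defined by a quadratic program attains these two orders. It is also safe for nonconvex problems under the Mangasarian–Fromovitz condition, with average KKT residual $O(\sigma^{1/2})$.

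## I. Introduction

This paper studies the cost of operating a dynamical system near a moving constrained optimum without ever violating its state constraints. Chen, Cothren, Cortés, and Dall'Anese [1] brought nonlinear state constraints into online feedback optimization by using the safe gradient flow [2] as a controller. They proved local exponential stability for constant disturbances, under linear independence, strict complementarity, and a constant-rank condition. Their controller meets the state constraints only in the limit, and they left time-varying disturbances open. With a drifting disturbance, however, the plant never settles. It must keep a margin from the constraints, and the margin grows with the speed of the input. We ask what this has to cost.

*Literature review.* Stability conditions for optimization-based controllers are given in [3], and tracking bounds for linear plants in [4], [5]. Practical local stability of the safe gradient flow under measurement errors is shown in [6]. These works do not enforce state constraints during plant transients. High-order barrier functions do so in [7], for a known plant without disturbances, and reference governors do so in [8], for known linear plants. Tracking bounds usually involve the speed of the optimizer. That speed need not be proportional to the drift, even for strongly convex programs with Slater points [9].

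Our lower bound builds on the functional Steiner point of Sellke [10], developed for convex body chasing (see also [11]). We combine it with a supremum over chains, in the manner of Rockafellar [12]. The other borrowed ideas are the filtering of output residuals [13], the stability of approximate minimizers [14], and descent with nearly active constraints [15]. The finiteness principle of Fefferman and Shvartsman [16] is used for one consequence.

*Contributions.* All upper bounds are for small known drift, an additive disturbance, and a strictly feasible initial equilibrium.

*(a)* For each convex problem with Slater points and a nonzero marginal price (Assumption 3), we determine the best excess cost, in the worst case over plants, up to constant factors and an additive $O(\sigma)$. The upper bound is causal, safe, and pointwise in time. The lower bound allows preview, a known model, penalized violations, and time averaging. Optimizers may be nonunique or discontinuous in the disturbance.

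*(b)* The key step is a selection theorem. A map with compact convex values in $\mathbb R^m$ has a Lipschitz selection exactly when every closed tour can be followed with proportional total movement. The constant grows by at most $\sqrt m$.

*(c)* We obtain the sharp worst-case exponents $1/2$ and $2/3$ for convex and strongly convex costs, and attain them using the online data of [1]. This second controller is safe without convexity or rank conditions, provided the Mangasarian–Fromovitz condition holds.

## II. Preliminaries and Problem Formulation

*Notation.* Norms are Euclidean, $t_+=\max\{t,0\}$, and $\operatorname{sat}(v)=v/\max\{1,\|v\|\}$. The least Lipschitz constant of $s$ is $\operatorname{Lip}(s)$, and $J_h$ is the Jacobian of $h$. Gradients of functions of $(u,w)$ are taken in $u$. Differential inequalities hold almost everywhere. Positive constants $c,C$ may change between lines. They depend on the problem data and on $K,\nu_0,\kappa_0$ below, but not on $\sigma$, $\mu$, the policy, or the disturbance signal.

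*Plant model.* The plant is

$$\dot x=f(x,u,w),\qquad y=H(x,w), \tag{1}$$

with $x\in\mathbb R^n$ and with $f,H$ Lipschitz on bounded sets. The input lies in a compact set $\mathcal U=\{u\in\mathbb R^m:\gamma(u)\le0\}$. The disturbance lies in a compact convex set $\mathcal W\subset\mathbb R^{n_y}$. The output $y\in\mathbb R^{n_y}$ is measured.

**Assumption 1** (*Stable steady states*). There is a Lipschitz map $x_{\rm eq}$ on $\mathcal U\times\mathcal W$ with
$$f(x_{\rm eq}(u,w),u,w)=0,\qquad H(x_{\rm eq}(u,w),w)=h(u)+w .$$
There are $k,a,r_0>0$ such that, for all constant $(u,w)\in\mathcal U\times\mathcal W$, one has $\|x(t)-x_{\rm eq}\|\le ke^{-at}\|x(0)-x_{\rm eq}\|$ whenever $\|x(0)-x_{\rm eq}\|\le r_0$. □

This follows Assumptions 1–2 of [1], where $y=x$. Here the additive term itself is called $w$, and part of the state may be unmeasured. Our controllers use the dynamics only through the following standard estimate for slowly varying systems.

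**Lemma II.1** (*Lag bound*). Under Assumption 1 there are $K\ge1$ and $\nu_0>0$ with the following property. If $x(0)=x_{\rm eq}(u(0),w(0))$ and $(u,w)$ is a Lipschitz signal in $\mathcal U\times\mathcal W$ with $\|\dot u\|+\|\dot w\|\le\nu\le\nu_0$, then $x$ is bounded and $\|y-h(u)-w\|\le K\nu$. △

*Target control problem.* The desired steady state solves

$$V(w):=\min_u\ \Phi(u,w)\quad\text{s.t.}\quad g(u,w)\le0, \tag{2}$$

where
$$\Phi(u,w)=\phi(u)+\psi(h(u)+w),\qquad g(u,w)=\big(\ell(h(u)+w),\gamma(u)\big)\in\mathbb R^N .$$
The maps $\phi,\psi,h,\ell,\gamma$ have locally Lipschitz derivatives. We write $G=\max_i g_i$, let $S(w)$ be the set of minimizers, and put $V(w)=+\infty$ if (2) is infeasible. Each result below lists which of the next assumptions it uses.

**Assumption 2** (*Convexity*). The function $\phi$ is convex. The functions $\Phi(\cdot,w)$ and $g_i(\cdot,w)$ are convex for all $w$ in a neighborhood of $\mathcal W$. For each $w\in\mathcal W$, some $u$ has $G(u,w)<0$. □

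**Assumption 3** (*Nonzero marginal price*). There are $\bar\rho>0$ and a Lipschitz map $\xi:\mathcal W\to\mathbb R^{n_y}$ such that $V(w+\rho\xi(w))\ge V(w)+\rho$ for $w\in\mathcal W$ and $0\le\rho\le\bar\rho$. □

**Assumption 4** (*Mangasarian–Fromovitz condition*). If $w\in\mathcal W$ and $G(u,w)\le0$, some $v$ satisfies $\nabla g_i(u,w)^\top v<0$ for all $i$ with $g_i(u,w)=0$. □

Assumption 2 implies Assumption 4. Assumption 3 is needed only for the lower bound. When $h$ is affine and $\phi,\psi,\ell,\gamma$ are convex with Slater points, it holds unless $\mathcal W$ contains a global minimizer of $V$. Indeed, $V$ is then convex, and for $V(w^\circ)<\min_{\mathcal W}V$ one can take $\xi(w)=(w-w^\circ)/(\min_{\mathcal W}V-V(w^\circ))$.

Fix $\kappa_0>0$, and let $0<\sigma\le1$. A *$\sigma$-scenario* consists of a $\sigma$-Lipschitz signal $w:[0,\infty)\to\mathcal W$, an input $u_0$ with $G(u_0,w(0))\le-\kappa_0$, and the initial state $x_{\rm eq}(u_0,w(0))$. A trajectory is *safe* if $u(t)\in\mathcal U$ and $\ell(y(t))\le0$ for all $t\ge0$. Its *excess cost* and *violation* are
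$$E(t)=\phi(u(t))+\psi(y(t))-V(w(t)),\qquad \varepsilon(t)=\max_i\ell_i(y(t))_+ .$$

*Problem (Safe regulation under drift).* Find the least excess cost that a safe controller can guarantee in all $\sigma$-scenarios, and a controller that attains it without measuring $w$. □

## III. Controller Design and Performance Analysis

### A. Filtered policy controller

For $u\in\mathcal U$ and $w\in\mathcal W$, define the *defect*
$$D(u,w)=\max\{\Phi(u,w)-V(w),\ G(u,w)\}.$$
It is nonnegative and vanishes exactly when $u\in S(w)$. A *policy* is a Lipschitz map $s:\mathcal W\to\mathcal U$. The central quantity of the paper is

$$\Gamma(\sigma)=\inf_s\Big[\max_{w\in\mathcal W}D(s(w),w)+\sigma\operatorname{Lip}(s)\Big]. \tag{3}$$

It depends only on the static problem. All results of this section are proved in Section IV.

**Lemma III.1** (*Strictly feasible policies*). Under Assumption 2 there are $\kappa,\Lambda_0,\beta_0,\rho_0>0$ such that:

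(i) If $w_0\in\mathcal W$ and $G(u_0,w_0)\le-\kappa_0$, there is a policy $s_0$ with $s_0(w_0)=u_0$, $\operatorname{Lip}(s_0)\le\Lambda_0$, and $G(s_0(w),w)\le-\kappa$ on $\mathcal W$.

(ii) If $u\in\mathcal U$ and $\operatorname{dist}(w,\mathcal W)\le\rho_0$, a feasible point of (2) lies within $C\,G(u,w)_+$ of $u$, and $V(w)\le\Phi(u,w)+\beta_0G(u,w)_+$.

(iii) $V$ is Lipschitz on $\mathcal W$, and $D$ is Lipschitz on $\mathcal U\times\mathcal W$. △

Given a policy $s$, set

$$\mu=\sigma+\max_wD(s(w),w)+\sigma\operatorname{Lip}(s). \tag{4}$$

Take $s_0$ from Lemma III.1 with $w_0=y(0)-h(u_0)$, which equals $w(0)$. The controller is

$$
\begin{aligned}
\dot\omega&=-2\sigma\operatorname{sat}\big((\omega-y+h(u))/\mu\big), & \omega(0)&=w_0,\\
u&=(1-\tau)s(\hat w)+\tau s_0(\hat w), & \hat w&=\operatorname{proj}_{\mathcal W}(\omega),
\end{aligned}\tag{5}
$$

where $\tau(t)=\max\{1-\mu t,\alpha\mu\}$ and $\alpha>0$ is a design parameter. The rate limit on $\omega$ keeps the plant lag of order $\mu$, however steep $s$ is. The weight on $s_0$ supplies a margin of the same order.

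### B. Performance analysis

Controller (5) returns to the same input whenever its estimate returns to the same value, once $\tau$ has settled. A controller with memory or preview has no such restriction. The next two results show that this freedom gains little.

**Theorem III.2** (*Selections from closed tours*). Let $(\mathcal M,d)$ be a metric space, and let $F(w)\subset\mathbb R^m$ be nonempty, compact, and convex for each $w\in\mathcal M$. Suppose that for every finite sequence $w_1,\dots,w_p$ there are $z_j\in F(w_j)$ with

$$\sum_{j=1}^p\|z_{j+1}-z_j\|\le\Lambda\sum_{j=1}^pd(w_{j+1},w_j), \tag{6}$$

where $w_{p+1}=w_1$ and $z_{p+1}=z_1$. Then there is a map $s$ with $s(w)\in F(w)$ for all $w$ and $\operatorname{Lip}(s)\le\sqrt m\,\Lambda$. △

Conversely, a $\Lambda$-Lipschitz selection gives (6). The order $\sqrt m$ is optimal. The identity map on compact convex sets with the Hausdorff metric satisfies (6) with $\Lambda=1$: compose the nearest-point projections around the tour and take a fixed point. Its best selection has Lipschitz constant of order $\sqrt m$ [17].

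**Proposition III.3** (*A hard periodic disturbance*). Under Assumption 2, for each $\sigma$ there is a periodic $\sigma$-Lipschitz signal $w$ in $\mathcal W$ such that every Lipschitz path $z:[0,\infty)\to\mathcal U$ satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^T\big(D(z,w)+\|\dot z\|\big)\,dt\ \ge\ \frac{\Gamma(\sigma)}{3\sqrt m}.\qquad\triangle$$

The main result follows.

**Theorem III.4** (*Cost of safe regulation*). Let Assumption 2 hold.

(i) There are $\alpha,\mu_0,C>0$, depending on the dynamics only through $K$ and $\nu_0$, with the following property. For every plant satisfying Assumption 1, every policy for which (4) gives $\mu\le\mu_0$, and every $\sigma$-scenario, the loop (1), (5) has a unique solution. This solution is safe, and $E(t)\le C\mu$ for $t\ge1/\mu$. In particular, for small $\sigma$, a suitable policy gives
$$E(t)\le C\big(\Gamma(\sigma)+\sigma\big)\qquad\text{for all }t\ge1/\sigma .$$

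(ii) Let Assumption 3 also hold. There are $c,\beta>0$ and one plant satisfying Assumption 1, with the given $h$, such that the following holds. For each $\sigma$ there is a periodic $\sigma$-Lipschitz disturbance for which every measurable input $u:[0,\infty)\to\mathcal U$, applied from any initial equilibrium, has

$$\liminf_{T\to\infty}\frac1T\int_0^T\big(E+\beta\varepsilon\big)\,dt\ \ge\ c\,\Gamma(\sigma). \qquad\triangle\tag{7}$$

For safe inputs $\varepsilon=0$. Thus $\Gamma(\sigma)$ gives the order of the best guarantee over any class of plants with a common lag bound that contains the plant in (ii). That plant has linear state dynamics and a nonlinear Lipschitz output map. Other individual plants may allow a smaller cost.

To evaluate $\Gamma$, we use the error bound

$$\operatorname{dist}(u,S(w))\le C\big(\Phi(u,w)-V(w)\big)^\theta\quad\text{whenever }w\in\mathcal W,\ G(u,w)\le0. \tag{8}$$

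It always holds with $\theta=0$. Under Assumption 2, it holds with $\theta=1/2$ if $\Phi(\cdot,w)$ is strongly convex uniformly in $w$.

**Proposition III.5** (*Rates*). Let Assumption 2 hold.

(i) $\Gamma(\sigma)\ge\sigma\Gamma(1)$, and $\Gamma(1)>0$ unless one input is optimal for all $w\in\mathcal W$.

(ii) $\Gamma(\sigma)=O(\sigma)$ if and only if $S$ has a Lipschitz selection on $\mathcal W$.

(iii) If (8) holds with $\theta\in[0,1)$, then $\Gamma(\sigma)\le C\sigma^{1/(2-\theta)}$.

(iv) If $\phi,\psi,h,\ell,\gamma,\mathcal W$ are semialgebraic and $\Gamma(1)>0$, there is a rational $r\in[1/2,1]$ with $c\sigma^r\le\Gamma(\sigma)\le C\sigma^r$ for small $\sigma$. △

By (i), the extra term $\sigma$ in Theorem III.4 matters only when a constant input is always optimal. By (ii), under Assumptions 2–3, a Lipschitz selection of optimizers is necessary as well as sufficient for a worst-case cost linear in the drift. Section V shows that (iii) is sharp for $\theta\in[0,1/2]$.

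### C. Gradient-based controller

Finding a nearly optimal policy in (3) is an infinite-dimensional convex program. The rates in Proposition III.5(iii) can be attained without solving it. For parameters $\mu,\beta,\eta>0$, define
$$b_0=0,\qquad b_i=g_i+5\mu\ \ (1\le i\le N),\qquad b=\max_{0\le i\le N}b_i,\qquad q_i=\nabla\Phi+\beta\nabla b_i .$$
A hat denotes evaluation at $(u,y-h(u))$. This amounts to replacing $h(u)+w$ by the measurement, so the only plant data needed online are $y$ and $J_h(u)$, as in [1]. The controller is

$$
\begin{aligned}
\dot u&=-\eta\mu\operatorname{sat}\Big(\frac1\mu\sum_{i=0}^N\lambda_i\hat q_i\Big),\qquad u(0)=u_0,\\
\lambda&=\arg\min_\lambda\ \Big\|\sum_i\lambda_i\hat q_i\Big\|^2+\mu^2\|\lambda\|^2\\
&\qquad\text{s.t. }\ \sum_i\lambda_i=1,\quad 0\le\lambda_i\le\big(2-(\hat b-\hat b_i)/\mu\big)_+ .
\end{aligned}\tag{9}
$$

It descends the exact penalty $\Phi+\beta b$ at bounded speed. The measured constraint values only limit which gradients may enter the search direction, which makes the descent tolerant of a lag of order $\mu$. For nonconvex problems we measure performance by the KKT residual
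$$R(u,w)=\inf_{\lambda\in\mathbb R^N_{\ge0}}\Big(\Big\|\nabla\Phi+\sum_i\lambda_i\nabla g_i\Big\|+\sum_i\lambda_i|g_i|\Big).$$

**Theorem III.6** (*Safety without rank conditions*). Under Assumptions 1 and 4 there are $\beta,\eta,C_0,\mu_0>0$ such that the following hold in every $\sigma$-scenario whenever $C_0\sigma\le\mu\le\mu_0$.

(i) The loop (1), (9) has a unique solution, and it is safe.

(ii) $\limsup_{T\to\infty}\frac1T\int_0^TR(u,w)\,dt\le C(\mu+\sigma/\mu)$. For $\mu=\sqrt\sigma$ this is $O(\sqrt\sigma)$.

(iii) If Assumption 2 and (8) hold with $\theta\in[0,1)$, and $\mu=\sigma^{1/(2-\theta)}$, then $E(t)\le C\sigma^{1/(2-\theta)}$ for all $t\ge C/\sigma$. △

Both choices of $\mu$ are admissible for small $\sigma$.

## IV. Proofs

Let $L$ be a common Lipschitz constant of $\Phi$, the $g_i$, and their gradients on a compact convex neighborhood of $\mathcal U\times\mathcal W$. The constants $\mu_0$ and $\rho_0$ are taken small enough that all arguments stay in this neighborhood and Lemma II.1 applies.

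*(a) Proof of Lemma II.1.* Choose $T_0$ with $ke^{-aT_0}\le1/2$, and write $e(t)=\|x(t)-x_{\rm eq}(u(t),w(t))\|$. Suppose $e(jT_0)\le r_0$. On $[jT_0,(j+1)T_0]$, compare $x$ with the solution obtained by freezing $(u,w)$ at time $jT_0$. The frozen solution stays in a fixed bounded set. For small $\nu_0$, Grönwall's inequality keeps $x$ within $O(\nu)$ of it. Hence, on this interval,
$$e(t)\le ke^{-a(t-jT_0)}e(jT_0)+K'\nu ,$$
with $K'$ depending only on the plant. Take $2K'\nu_0\le r_0$. Induction gives $e(jT_0)\le2K'\nu$ for all $j$, so $e(t)\le(2k+1)K'\nu$. The claim follows because $H$ is Lipschitz on bounded sets.

*(b) Proof of Lemma III.1.* A Slater point for $w$ keeps a positive margin for nearby disturbances. Cover $\mathcal W$ by finitely many such neighborhoods and combine their Slater points by a Lipschitz partition of unity. By convexity this gives a policy $\bar s$ with $G(\bar s(w),w)\le-\kappa$, where we may take $\kappa\le\kappa_0/2$. Put
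$$s_0=\chi u_0+(1-\chi)\bar s,\qquad \chi(w)=(1-2L\|w-w_0\|/\kappa_0)_+ .$$
Where $\chi>0$ we have $G(u_0,w)\le-\kappa_0/2$. This proves (i).

For small $\rho_0$, each $w$ within $\rho_0$ of $\mathcal W$ has a point $\bar u\in\mathcal U$ with $G(\bar u,w)\le-\kappa/2$. Let $t=G(u,w)_+/(G(u,w)_++\kappa/2)$. Then $u+t(\bar u-u)$ is feasible, which gives (ii). Applying (ii) at $w'$ with $u\in S(w)$ gives $V(w')\le V(w)+(1+\beta_0)L\|w-w'\|$, and (iii) follows.

*(c) Proof of Theorem III.2.* Fix $w^\circ\in\mathcal M$. For a chain $\pi=(w_1,\dots,w_p)$ with $w_1=w^\circ$ and $w_p=w$, and for $\|v\|\le1$, define
$$A_\pi(v)=\min_{z_j\in F(w_j)}\Big[\sum_{j<p}\|z_{j+1}-z_j\|+v^\top z_p\Big]-\Lambda\sum_{j<p}d(w_{j+1},w_j).$$
Let $\Psi(v,w)$ be the supremum of $A_\pi(v)$ over all chains from $w^\circ$ to $w$. Closing the chain and using (6) gives
$$A_\pi(v)\le\Lambda d(w,w^\circ)+\max_{z\in F(w)}\|z\|,$$
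so $\Psi$ is finite. We claim that

$$\Psi(v',w)-\Psi(v,w)\le\max_{z\in F(w)}(v'-v)^\top z, \tag{10}$$

$$|\Psi(v,w)-\Psi(v,w')|\le\Lambda d(w,w'). \tag{11}$$

Each $A_\pi$ satisfies (10), because a minimizer for $v$ is a candidate for $v'$. Taking suprema preserves the inequality. For (11), append $w'$ to a chain $\pi$ ending at $w$. Since $\|z'-z\|+v^\top z'\ge v^\top z$, the new chain has value at least $A_\pi(v)-\Lambda d(w,w')$. Take suprema and then exchange $w$ and $w'$.

It remains to build a selection from (10) and (11). We use the Steiner formula, as in [10], although $\Psi(\cdot,w)$ need be neither convex nor concave. By (10), $\Psi(\cdot,w)$ is Lipschitz on the unit ball. Wherever it is differentiable, $e^\top\nabla_v\Psi\le\max_{z\in F(w)}e^\top z$ for every $e$, so $\nabla_v\Psi\in F(w)$.

Let $s(w)$ be the mean of $\nabla_v\Psi(\cdot,w)$ over the ball. Then $s(w)\in F(w)$ by convexity. The divergence theorem gives
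$$s(w)=m\,\mathbb E[\Psi(v,w)\,v],$$
where $v$ is uniform on the unit sphere. For each unit vector $e$ we have $\mathbb E|e^\top v|\le m^{-1/2}$. Thus (11) yields
$$e^\top\big(s(w)-s(w')\big)\le m\Lambda d(w,w')\,\mathbb E|e^\top v|\le\sqrt m\,\Lambda d(w,w').$$

*(d) Proof of Proposition III.3.* We may assume $\Gamma(\sigma)>0$. Put
$$\mu=\frac{\Gamma(\sigma)}{3\sqrt m},\qquad F(w)=\{u\in\mathcal U:D(u,w)\le\mu\}.$$
These sets are nonempty, compact, and convex. A selection with Lipschitz constant at most $\sqrt m\,\mu/\sigma$ would give $\Gamma(\sigma)\le(1+\sqrt m)\mu<\Gamma(\sigma)$. By Theorem III.2 there is therefore a closed tour $w_1,\dots,w_p$, of length $l$, with

$$\min\Big\{\sum_{j=1}^p\|z_{j+1}-z_j\|:\ z_j\in\mathcal U,\ D(z_j,w_j)\le\mu\Big\}>\frac{\mu l}{\sigma}. \tag{12}$$

Here $l>0$, since otherwise all $z_j$ could be taken equal.

The convex program (12) satisfies Slater's condition for the constraints $D(z_j,w_j)\le\mu$, because $D$ vanishes on $S(w_j)$. Let $t_j\ge0$ be their Lagrange multipliers, and put $T_*=l/\sigma+\sum_jt_j$. Strong duality gives

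$$\sum_j\|z_{j+1}-z_j\|+\sum_jt_jD(z_j,w_j)\ge\mu T_*\qquad\text{for all }z_1,\dots,z_p\in\mathcal U. \tag{13}$$

We use the multipliers as dwell times. The disturbance rests at $w_j$ for time $t_j$ and then moves in a straight line to $w_{j+1}$ at speed $\sigma$. It stays in $\mathcal W$ and has period $T_*$.

Consider a path $z$ over $M$ periods. Let $z_j^i$ be its value at a time minimizing $D(z(t),w_j)$ on the $j$th closed dwell interval of period $i$. Then
$$\int_0^{MT_*}D(z,w)\,dt\ge\sum_{i,j}t_jD(z^i_j,w_j).$$
Also, $\int_0^{MT_*}\|\dot z\|\,dt$ is at least the length of the polygon through the $z_j^i$ in time order. Closing this polygon adds at most $\operatorname{diam}\mathcal U$. With $\bar z_j=M^{-1}\sum_iz^i_j$, convexity and (13) give
$$
\begin{aligned}
\int_0^{MT_*}\big(D+\|\dot z\|\big)dt+\operatorname{diam}\mathcal U
&\ge M\Big[\sum_j\|\bar z_{j+1}-\bar z_j\|+\sum_jt_jD(\bar z_j,w_j)\Big]\\
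&\ge\mu MT_* .
\end{aligned}
$$
The integrand is nonnegative, so the bound on the lower limit follows.

*(e) Proof of Theorem III.4.* For (i), the closed-loop vector field is locally Lipschitz, and $u\in\mathcal U$ by convexity provided $\alpha\mu\le1$. Regardless of the measurements,
$$\|\dot u\|+\|\dot w\|\le2\sigma(\operatorname{Lip}(s)+\Lambda_0)+\mu\operatorname{diam}\mathcal U+\sigma .$$
By Lemma II.1 the solution is global, and $e=y-h(u)-w$ satisfies
$$\|e\|\le K_1\mu,\qquad K_1=K(3+2\Lambda_0+\operatorname{diam}\mathcal U).$$
The constant $K_1$ does not depend on $\alpha$.

Let $\tilde\omega=\omega-w$, so that $\tilde\omega(0)=0$. If $\|\tilde\omega\|\ge4K_1\mu$, then $\|\tilde\omega-e\|\ge\mu$, and
$$\frac d{dt}\|\tilde\omega\|\le-2\sigma\frac{\tilde\omega^\top(\tilde\omega-e)}{\|\tilde\omega\|\,\|\tilde\omega-e\|}+\sigma\le-2\sigma\frac{\|\tilde\omega\|-\|e\|}{\|\tilde\omega\|+\|e\|}+\sigma\le-\frac\sigma5 .$$
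Hence $\|\hat w-w\|\le\|\tilde\omega\|\le4K_1\mu$ and $\|y-h(u)-\hat w\|\le5K_1\mu$ at all times.

Convexity gives $G(u,\hat w)\le\mu-\tau\kappa$. Therefore
$$\ell_i(y)\le(1+5LK_1-\alpha\kappa)\mu .$$
Choose $\alpha=(1+5LK_1)/\kappa$ and $\mu_0\le1/\alpha$. The trajectory is then safe.

For $t\ge1/\mu$ we have $\tau=\alpha\mu$, so $\|u-s(\hat w)\|\le C\mu$. Since $\Phi$ and $V$ are Lipschitz,
$$E\le\Phi(s(\hat w),\hat w)-V(\hat w)+C\mu\le C\mu .$$
Finally, choose $s$ with $\sigma\le\mu\le\Gamma(\sigma)+2\sigma$. This is at most $\mu_0$ for small $\sigma$, by Proposition III.5(iii) with $\theta=0$, whose proof below is independent of this one.

For (ii), take the state $x=(z,z')\in\mathbb R^{2m}$ with

$$\dot z=u-z,\qquad \dot z'=z-z', \tag{14}$$

and the output
$$y=h(z)+w+c_0\|z-z'\|\,\xi(w).$$
Choose $c_0>0$ with $c_0(1+\max\|\xi\|)\operatorname{diam}\mathcal U\le\min\{\bar\rho,\rho_0\}$. Assumption 1 holds with $x_{\rm eq}=(u,u)$. From any equilibrium, $z$ and $z'$ remain in the convex set $\mathcal U$.

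Put $\tilde E=\phi(z)+\psi(y)-V(w)$ and $w'=y-h(z)$. Then $\tilde E=\Phi(z,w')-V(w)$ and $\varepsilon=G(z,w')_+$. Lemma III.1(ii) and Assumption 3 give $\tilde E+\beta_0\varepsilon\ge V(w')-V(w)\ge c_0\|z-z'\|$. Thus

$$\tilde E+\beta_0\varepsilon\ge c_0\|z-z'\|,\qquad \|y-h(z)-w\|\le C\|z-z'\|. \tag{15}$$

The rest of the proof uses only (14) and (15) about the plant.

Let $\beta=\beta_0+1$ and $Q=\tilde E+\beta\varepsilon$. Then $Q\ge\tilde E$ and $Q\ge\varepsilon+c_0\|z-z'\|$. Since $z'\in\mathcal U$, Lipschitz continuity gives
$$D(z',w)+\|\dot z'\|\le\max\{\tilde E,\varepsilon\}+C\|z-z'\|\le CQ .$$
For the disturbance of Proposition III.3, the lower time average of $Q$ is therefore at least $c\,\Gamma(\sigma)$. Convexity of $\phi$ gives
$$E-\tilde E=\phi(u)-\phi(z)\ge\nabla\phi(z)^\top(u-z)=\frac d{dt}\phi(z).$$
The last term has zero time average because $z$ is bounded. This proves (7).

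*(f) Proof of Proposition III.5.* The inequality in (i) follows from (3) and $\sigma\le1$. If $\Gamma(1)=0$, a minimizing sequence has a subsequence converging to a constant policy with zero defect.

For (ii), a Lipschitz selection of $S$ gives $\Gamma(\sigma)=O(\sigma)$. Conversely, $\Gamma(\sigma)=O(\sigma)$ gives policies with bounded Lipschitz constants and defects tending to zero. The Arzelà–Ascoli theorem yields a Lipschitz selection of $S$.

For (iii), Lemma III.1(ii), (8), and boundedness of $D$ give
$$\operatorname{dist}(u,S(w))\le CD(u,w)^\theta\qquad\text{on }\mathcal U\times\mathcal W .$$
Let $F(w)=\{u\in\mathcal U:D(u,w)\le\mu\}$. Take $u\in F(w)$ and suppose $\mu'=D(u,w')>\mu$. Then $\mu'-\mu\le C\|w-w'\|$. Move $u$ a fraction $(\mu'-\mu)/\mu'$ of the way to its nearest point in $S(w')$. By convexity the new point lies in $F(w')$, and the distance moved is at most $C\mu^{\theta-1}\|w-w'\|$.

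Hence $\Psi(v,w)=\max_{z\in F(w)}v^\top z$ satisfies (10) and (11) with $\Lambda=C\mu^{\theta-1}$. The last step of (c) gives $\Gamma(\sigma)\le\mu+C\sigma\mu^{\theta-1}$. Take $\mu=\sigma^{1/(2-\theta)}$.

For (iv) we use [16, Theorem 1.1]. It states that if a map from a metric space to nonempty compact convex subsets of $\mathbb R^m$ has a $\Lambda$-Lipschitz selection on every set of at most $2^m$ points, then it has a $C_m\Lambda$-Lipschitz selection, with $C_m$ depending only on $m$.

Let $\Gamma_*(\sigma)$ be the supremum of (3) when $\mathcal W$ is replaced by its subsets of at most $2^m$ points. Applying the cited theorem to $F$, with $\mu>\Gamma_*(\sigma)$ and $\Lambda=\mu/\sigma$, gives $\Gamma_*\le\Gamma\le(1+C_m)\Gamma_*$. The function $\Gamma_*$ is positive, and it is semialgebraic by quantifier elimination. It is therefore asymptotic to a positive multiple of a rational power of $\sigma$ [18]. Parts (i) and (iii) place the exponent in $[1/2,1]$.

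*(g) Proof of Theorem III.6.* The program in (9) is always feasible, since an index attaining $\hat b$ has upper bound $2$. It is strongly convex, its constraint normals are fixed, and its other data are locally Lipschitz. The solution of such a program is locally Lipschitz [19]. The closed loop thus has a unique local solution. We work on the maximal interval on which $G(u,w)<0$.

By compactness and Assumption 4, there is $\kappa_1>0$ such that each feasible pair $(u,w)$ has a unit vector $v$ with

$$\nabla g_i^\top v\le-\kappa_1\quad\text{whenever }g_i\ge-\kappa_1. \tag{16}$$

Set $\beta=(4L+8)/\kappa_1$, and require $\mu_0\le\min\{1,\kappa_1/5,\kappa_0/2\}$. If $\sigma\le\eta\mu$, the lag is at most $2K\eta\mu$. We can therefore fix $\eta$, independently of $\mu$, so that
$$|\hat b_i-b_i|\le\mu/2,\qquad\|\hat q_i-q_i\|\le\mu .$$
Take $C_0=\max\{1/\eta,\ 2L/(\eta\kappa_1)\}$.

Write $\hat\zeta=\sum_i\lambda_i\hat q_i$, $\zeta=\sum_i\lambda_iq_i$, and $d=-\operatorname{sat}(\hat\zeta/\mu)$. The upper bounds on $\lambda$ imply

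$$\lambda_i>0\ \Longrightarrow\ b-b_i<3\mu. \tag{17}$$

If $b_j=b$, then $\hat b-\hat b_j\le\mu$, so the $j$th unit vector is feasible in (9). First-order optimality in that direction gives $\hat q_j^\top\hat\zeta\ge\|\hat\zeta\|^2-\mu^2$. Treating the cases $\|\hat\zeta\|\ge\mu$ and $\|\hat\zeta\|<\mu$ separately, we obtain $\hat q_j^\top d\le-\|\hat\zeta\|+2\mu$. Hence

$$q_j^\top d\le-\|\zeta\|+4\mu\qquad\text{whenever }b_j=b. \tag{18}$$

Suppose $G>-2\mu$. Then $b=G+5\mu>3\mu$. By (17), $\lambda_0=0$, and every index with $\lambda_i>0$ has $g_i>-5\mu\ge-\kappa_1$. Thus (16) gives $\|\zeta\|\ge\beta\kappa_1-L$. For each $j$ with $g_j=G$, (18) now gives
$$\beta\nabla g_j^\top d\le-\beta\kappa_1+2L+4\le-\beta\kappa_1/2 .$$
Consequently $\dot G\le-\eta\mu\kappa_1/2+L\sigma\le0$. Since $G\le-2\mu$ initially, this bound persists. The solution is therefore global, $u\in\mathcal U$, and $\ell_i(y)\le-2\mu+\mu/2<0$. This proves (i).

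Next let $P=\Phi+\beta b$. By (18),

$$\dot P\le-\eta\mu(\|\zeta\|-4\mu)+C\sigma. \tag{19}$$

As $P$ is bounded, the upper time average of $\|\zeta\|$ is at most $4\mu+C\sigma/\mu$. By (17), $-8\mu<g_i<0$ whenever $i\ge1$ and $\lambda_i>0$. Using the multipliers $\beta\lambda_i$ gives $R\le\|\zeta\|+8\beta\mu$, which proves (ii).

Under Assumption 2, convexity of the Lagrangian gives, for every $u\in\mathcal U$ and $\lambda'\ge0$,

$$\Phi-V\le\Big\|\nabla\Phi+\sum_i\lambda_i'\nabla g_i\Big\|\operatorname{dist}(u,S(w))+\sum_i\lambda'_i|g_i| . \tag{20}$$

Put $\Xi=P-V(w)$. Since $G\le-2\mu$, we have $0\le\Phi-V\le\Xi\le\Phi-V+3\beta\mu$. Then (8) and (20), with $\lambda'_i=\beta\lambda_i$, give
$$\Xi\le C\|\zeta\|\,\Xi^\theta+11\beta\mu .$$
If $\Xi\ge B\mu$ with $B\ge22\beta$, it follows that $\|\zeta\|\ge c(B\mu)^{1-\theta}$. With $\sigma=\mu^{2-\theta}$, inequality (19) and Lipschitz continuity of $V$ yield
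$$\dot\Xi\le-\sigma\big(\eta cB^{1-\theta}-4\eta-C\big)\le-\sigma$$
for a large enough constant $B$. Hence $\Xi\le B\mu$ for all $t\ge C/\sigma$. The lag bound gives $E\le\Xi+C\mu$, which proves (iii).

## V. Representative Examples

*The exponents are sharp for linear plants.* Fix $\theta\in[0,1/2]$. Let $\mathcal U=[-1,1]\times[-1,4]$ and $h(u)=(u_1,u_2,0,0,0,0)$. Let $\mathcal W$ consist of the vectors $(0,0,w_3,w_4,0,0)$ with $|w_3|,|w_4|\le1$. Take $\psi=0$ and the cost and state constraint
$$\phi(u)=\theta|u_1|^{1/\theta}+u_2+\tfrac12u_2^2,\qquad |y_1y_3+y_4|+|y_5|+|y_6|\le y_2 .$$
The first term of $\phi$ is omitted when $\theta=0$. The constraint stands for eight smooth inequalities, each affine in $u$ at steady state. The point $(0,3)$ is strictly feasible, so Assumption 2 holds. For $\theta>0$, $\phi$ is uniformly convex of order $1/\theta$ on $\mathcal U$, which gives (8). For $\theta=1/2$, problem (2) is a strongly convex quadratic program.

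Put $\delta=\sigma^{(1-\theta)/(2-\theta)}$ and $r=\sigma^{\theta/(2-\theta)}$, so that $\delta r=\sigma/\delta=\sigma^{1/(2-\theta)}$. Let $w^\pm$ have $(w_3,w_4)=(\delta,\mp\delta r)$. The input $(\pm r,0)$ is feasible, so $V(w^\pm)\le\theta\delta r$. Adding the cost and constraint terms in the defect gives
$$2D(u,w^+)\ge\theta|u_1|^{1/\theta}+\delta|u_1-r|-\theta\delta r .$$
The right side is nonincreasing for $u_1\le r$. At $u_1=r/2$ it equals $\delta r\,[\tfrac12-\theta(1-2^{-1/\theta})]$, which is at least $\delta r/8$.

A policy with defect below $\delta r/16$ must therefore have $s_1(w^+)>r/2$ and, symmetrically, $s_1(w^-)<-r/2$. Since $\|w^+-w^-\|=2\delta r$, its Lipschitz constant is at least $1/(2\delta)$. Hence
$$\Gamma(\sigma)\ge\sigma^{1/(2-\theta)}/16 .$$

Now take the linear time-invariant plant (14) with output
$$y=(z_1,\ z_2,\ w_3,\ w_4,\ z_1-z_1',\ z_2-z_2').$$
Let $p=|z_1w_3+w_4|\in[0,2]$. The input $(z_1,p)$ is feasible for (2), and $z_2-p\ge\|z-z'\|-\varepsilon$. Thus
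$$\phi(z)-V(w)\ge\phi(z)-\phi(z_1,p)\ge(1+p)(z_2-p)\ge\|z-z'\|-3\varepsilon .$$
So (15) holds, and (7) follows.

On this four-state plant, for a suitable periodic disturbance, every safe input has average excess cost at least $c\sigma^{1/(2-\theta)}$, even with full preview. This matches Theorem III.6(iii). Since $\psi=0$, inequality (20) also gives $E\le CR$. The case $\theta=0$ therefore shows that the order $\sqrt\sigma$ in Theorem III.6(ii) cannot be improved.

*Pairs of disturbances do not suffice.* Let $\mathcal U=[-1,3]^3$, with steady-state output $y=(u_1,u_2,u_3,w_4,w_5)$ and $w_4,w_5\in[0,1]$. Minimize $u_3$ subject to
$$|(y_4+y_5)(y_4y_1+y_5y_2)-y_4y_5|\le y_3 .$$
Write $t=w_4/(w_4+w_5)$, with $t=0$ when $w=0$. The expression inside the absolute value is
$$(w_4+w_5)^2\,[\,tu_1+(1-t)u_2-t(1-t)\,].$$
Thus $V=0$ on $\mathcal W$, and Assumptions 2–3 hold with $\xi=(0,0,-1,0,0)$. Any two disturbances, with parameters $t$ and $t'$, share the exact optimizer $((1-t)(1-t'),\,tt',\,0)$. So (3) vanishes on every two-point subset of $\mathcal W$.

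Consider instead the three values $(w_4,w_5)=(r,0)$, $(0,r)$, and $(r/2,r/2)$. The defect is at least half the absolute value of the displayed expression. A defect of at most $r^2/32$ therefore forces, respectively,
$$s_1\le1/16,\qquad s_2\le1/16,\qquad s_1+s_2\ge3/8 .$$
Hence $\operatorname{Lip}(s)\ge1/(8r)$. Taking $r=\sigma^{1/3}$ gives $\Gamma(\sigma)\ge\sigma^{2/3}/32$. The obstruction here involves three disturbance values at once, which is why Theorem III.2 uses tours.

## VI. Conclusions

For convex problems with Slater points and a nonzero marginal price, the worst-case cost of safe regulation under slow additive drift has the order of $\Gamma(\sigma)$, unless one input is always optimal. A rate-limited estimator followed by a static policy attains this order from a strictly feasible equilibrium. Preview and knowledge of the dynamics do not improve it in the worst case. A gradient-based controller attains the sharp orders $\sigma^{1/2}$ and $\sigma^{2/3}$ for the convex and strongly convex classes. It remains open whether an efficient online method can attain $\Gamma(\sigma)$ for every convex problem, and what replaces $\Gamma$ for an individual problem when the plant is required to be linear.

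## References

[1] Y. Chen, L. Cothren, J. Cortés, and E. Dall'Anese, "Online regulation of dynamical systems to solutions of constrained optimization problems," *IEEE Control Systems Letters*, vol. 7, 2023. arXiv:2311.18020.

[2] A. Allibhoy and J. Cortés, "Control barrier function based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Automatic Control*, vol. 69, 2024.

[3] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[4] M. Colombino, E. Dall'Anese, and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control of Network Systems*, vol. 7, 2020.

[5] G. Bianchin, J. Cortés, J. I. Poveda, and E. Dall'Anese, "Time-varying optimization of LTI systems via projected primal-dual gradient flows," *IEEE Trans. Control of Network Systems*, vol. 9, 2022.

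[6] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267.

[7] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928.

[8] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160.

[9] S. M. Robinson, "Generalized equations and their solutions, part II: Applications to nonlinear programming," *Mathematical Programming Study*, vol. 19, 1982.

[10] M. Sellke, "Chasing convex bodies optimally," *Proc. SODA*, 2020. arXiv:1905.11968.

[11] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," *Proc. SODA*, 2020.

[12] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Mathematics*, vol. 17, 1966.

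[13] B. Chachuat, A. Marchetti, and D. Bonvin, "Process optimization via constraints adaptation," *J. Process Control*, vol. 18, 2008.

[14] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems: III. ε-approximate solutions," *Mathematical Programming*, vol. 61, 1993.

[15] G. Zoutendijk, *Methods of Feasible Directions*. Elsevier, 1960.

[16] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geometric and Functional Analysis*, vol. 28, 2018.

[17] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical J.*, vol. 36, 1989.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Mathematics of Operations Research*, vol. 20, 1995.
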